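# The exact range of tightness of the Kesten–Stigum threshold in the 5- and 6-uniform hypergraph stochastic block model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider weak recovery in the $r$-uniform hypergraph stochastic block model (HSBM) with two balanced communities. Gu and Pandey proved that the Kesten–Stigum (KS) threshold is tight when $r\le6$ and the expected degree exceeds an unspecified constant $d_0(r)$. Gu later removed the degree assumption for $r\le4$ and obtained partial ranges for $r=5,6$.

We show that for $r=5,6$ tightness is decided by one critical value $\lambda_c(r)<0$ of the strength parameter. The KS threshold is tight for every $\lambda>\lambda_c(r)$ and for no $\lambda<\lambda_c(r)$. We characterize $\lambda_c(r)$ variationally and deduce that the optimal $d_0(r)$ lies in $(61,69)$ for $r=5$ and in $(900,992)$ for $r=6$. We also find an interval of strengths on which the KS threshold is tight for the HSBM but not for broadcasting on hypertrees. Thus the reduction to hypertrees used in the earlier proofs cannot give the full range.

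## 1 Introduction

### 1.1 Hypergraph stochastic block model

In $\mathrm{HSBM}(n,r,a,b)$, the vertices $v\in[n]$ carry independent uniform labels $X_v\in\{\pm1\}$. Independently, each $r$-set becomes a hyperedge with probability $a/\binom n{r-1}$ if it is monochromatic, and $b/\binom n{r-1}$ if it is not. Put
$$d=\frac{a+(2^{r-1}-1)b}{2^{r-1}},\qquad \lambda=\frac{a-b}{2^{r-1}d},\qquad \kappa=(r-1)d\lambda^2 .$$
The strength $\lambda$ ranges over $[\lambda_{\min},1]$, where $\lambda_{\min}=-1/(2^{r-1}-1)$. *Weak recovery* is possible if, for some $\epsilon>0$, an estimator $\widehat X$ based on the hypergraph satisfies $|\widehat X\cdot X|\ge\epsilon n$ with probability tending to one (a.a.s.).

The KS threshold is $\kappa=1$. Angelini et al. [ACKZ15] conjectured a transition there, and efficient weak recovery for $\kappa>1$ was proved in [PZ21, SZ22]. For $\kappa\le1$, impossibility is known in the following cases.

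- Gu and Polyanskiy [GP23]: $r\le4$ with $\lambda\ge0$, and every $r$ with $\lambda\ge\frac15$.
- Gu and Pandey [GP24, Theorem 1]: $r\le6$ with $d\ge d_0(r)$, for a non-explicit $d_0(r)$.
- Gu [Gu26], by a computer-assisted proof: $r=3,4$ with any $\lambda$; $r=5$ with $\lambda\ge-\frac1{18}$; and $r=6$ with $\lambda\ge\frac1{46}$.

In the other direction, for $r=5,6$ and $\lambda$ near $\lambda_{\min}$, weak recovery is possible at some $\kappa<1$ [GP24]. Our main result describes the whole range for these two values of $r$.

**Theorem 1 (Range of tightness for $r=5,6$).** *Let $r\in\{5,6\}$. There is a number $\lambda_c=\lambda_c(r)$ with the following properties.*

1. *If $\lambda>\lambda_c$, then weak recovery is possible if and only if $\kappa>1$. If $\lambda=\lambda_c$, it is impossible for $\kappa<1$.*
2. *If $\lambda<\lambda_c$, then there is $\kappa_0<1$ such that weak recovery is possible for all $\kappa>\kappa_0$.*
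3. *We have $-0.064<\lambda_c(5)\le-0.0605$ and $-0.0149<\lambda_c(6)\le-0.0142$.*

This identifies the best constant in the theorem of Gu and Pandey.

**Corollary 2 (Optimal degree).** *For $r=5,6$, the infimum of the constants $d_0$ for which [GP24, Theorem 1] holds is $d_c(r)=1/((r-1)\lambda_c(r)^2)$. It satisfies*
$$61<d_c(5)<69,\qquad 900<d_c(6)<992 .$$

| | Earlier work [GP24, Gu26] | This paper |
|---|---|---|
| $r=5$, tight | $\lambda\ge-1/18$ | all $\lambda>\lambda_c(5)$ |
| $r=5$, not tight | $\lambda<-0.06575$ | all $\lambda<\lambda_c(5)$ |
| optimal $d_0(5)$ | between $57.8$ and $81$ | between $61$ and $69$ |
| $r=6$, tight | $\lambda\ge1/46$, or $\lambda$ close enough to $0$ | all $\lambda>\lambda_c(6)$ |
| $r=6$, not tight | $\lambda<-0.02154$ | all $\lambda<\lambda_c(6)$ |
| optimal $d_0(6)$ | finite, at least $431$ | between $900$ and $992$ |

*Table 1: Tightness of the KS threshold for weak recovery.*

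Theorem 1 comes from a formula for the threshold. For a law $P$ of a variable $\theta\in[-1,1]$, define
$$\widehat P(\omega)=\mathbb E\big[\sqrt{1-\theta^2}\,e^{i\omega\operatorname{artanh}\theta}\big],$$
where $\theta=\pm1$ contributes zero. Let $\mathcal P_+$ be the set of symmetric laws with $\widehat P\ge0$ on $\mathbb R$. Set
$$\varphi(u)=u\log u-u+1,\qquad \nu(d\omega)=\frac{d\omega}{2(1+\omega^2)\cosh(\pi\omega/2)}.$$
With $\theta_1,\dots,\theta_r$ i.i.d. from $P$, let $H=\frac12\prod_i(1+\theta_i)+\frac12\prod_i(1-\theta_i)-1$, and define
$$\Phi_\lambda(P)=\frac{\mathbb E\varphi(1+\lambda H)}{r(r-1)\lambda^2},\qquad \mathcal I(P)=\int\varphi(\widehat P)\,d\nu .$$
We use $\mathcal I$ only on $\mathcal P_+$.

**Theorem 3 (Threshold for disassortative models).** *Let $r\ge3$ and $\lambda\in(\lambda_{\min},0)$, and put*
$$\kappa^*(\lambda)=\inf_{P\in\mathcal P_+,\ P\ne\delta_0}\frac{\mathcal I(P)}{\Phi_\lambda(P)} .$$
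*Weak recovery is possible for $\kappa>\kappa^*(\lambda)$ and impossible for $\kappa<\kappa^*(\lambda)$. The function $\kappa^*$ is non-decreasing.*

The starting point is the Bethe formula of Coja-Oghlan, Krzakala, Perkins and Zdeborová [CKPZ18], which already gives an implicit description of the threshold. What Theorem 3 adds is a form that can be analyzed: only symmetric laws appear, and $\mathcal I$ does not depend on $r$, $d$ or $\lambda$. For example, taking $P$ uniform on $\{\pm1\}$ gives the sufficient condition of [GP24, Theorem 2].

### 1.2 Reconstruction on hypertrees

The local limit of the HSBM is the model $\mathrm{BOHT}(r,\lambda,\mathrm{Pois}(d))$ of broadcasting on hypertrees. The root has a uniform label, and each vertex has $\mathrm{Pois}(d)$ downward hyperedges. Given a parent label $\sigma$, the $r-1$ children in a hyperedge receive labels $\tau$ with probability
$$2^{1-r}(1-\lambda)+\lambda\mathbf 1\{\tau\equiv\sigma\}.$$
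*Reconstruction* is possible if the hypertree and its labels at depth $k$ retain information about the root label as $k\to\infty$.

Non-reconstruction implies that weak recovery is impossible [GP23, Appendix D]. All the impossibility results listed above use this implication. Our next theorem shows that it does not suffice for Theorem 1.

**Theorem 4 (The hypertree loses tightness first).** *Let $r\in\{5,6\}$. There is $\delta>0$ such that, whenever $\lambda_c<\lambda\le\lambda_c+\delta$ and $1-\delta\le\kappa\le1$, reconstruction is possible on the hypertree while weak recovery is impossible in the HSBM.*

This ordering of thresholds is one of the scenarios described non-rigorously in [RSZ19]. For assortative models the hypertree does suffice.

**Proposition 5 (Assortative models).** *If $r\in\{5,6\}$, $\lambda\ge0$ and $\kappa\le1$, then reconstruction is impossible.*

We now describe the proofs and their sources. The supremum in the Bethe formula includes asymmetric laws, for which the usual channel comparisons fail. We write the functional in terms of $\widehat P$, the classical Hellinger transform of a binary experiment. The inequality $\operatorname{Re}e^{-\psi}\le e^{-\operatorname{Re}\psi}$ and the convexity condition of [CKPZ18] then remove the asymmetric laws. For symmetric laws, $\Phi_\lambda$ is a power series in $|\lambda|$ with non-negative coefficients, which gives a single critical strength.

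To locate that strength, we compare $\Phi_\lambda$ with its value on an erasure channel and $\mathcal I$ with its value on a Gaussian channel. Erasure comparisons of this kind come from [RP19, GP23, Gu26]. The series for mutual information in even moments, and potentials that are monotone along belief propagation (BP), are standard in coding theory; see [KYMP14]. The numerical steps are evaluations of explicit elementary sums, with the quadrature error bounded in Appendix B.

### 1.3 Organization

Section 2 proves Theorem 3. Section 3 proves Theorem 1 and Corollary 2. Section 4 treats hypertrees. Appendices A and B contain deferred proofs, and Appendix C discusses what remains open.

## 2 A variational formula

### 2.1 Preliminaries

A *channel* is a law $P$ on $[-1,1]$ with mean zero. On input $\sigma\in\{\pm1\}$ it outputs $\theta$ with law $(1+\sigma\theta)P(d\theta)$. Every binary-input channel is equivalent to one of this form, with $\theta$ the posterior mean of a uniform input. Symmetric laws correspond to binary memoryless symmetric channels.

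Let $C(P)$ be the mutual information under a uniform input. Write $x_j=x_j(P)=\mathbb E\theta^{2j}$ and $x=x_1$. The *erasure channel* with second moment $x$ is the symmetric law on $\{0,\pm1\}$ with that moment.

Define $A$ and $B$ by $A\pm B=\prod_i(1\pm\theta_i)$. The channel $P_1\star\dots\star P_N$ observes one input through $N$ independent channels. It is the law of $B/A$ under the product measure weighted by $A$. Since $A$ is the density of the joint output with respect to the product of its marginals,
$$\mathbb E\varphi(A)=\sum_iC(P_i)-C(P_1\star\dots\star P_N).\tag{1}$$

Given $P$, form $A,B$ from $r-1$ independent samples and let $W=1-\lambda+\lambda A$. The *hyperedge channel* $Q$ of $P$ is defined by
$$\int f\,dQ=\mathbb E\,[Wf(\lambda B/W)].$$
Let $\Pi_d(Q)$ be the mixture of $Q^{\star N}$ with $N\sim\mathrm{Pois}(d)$. The BP operator is $\mathrm{BP}(P)=\Pi_d(Q)$. Reconstruction is impossible exactly when $x(\mathrm{BP}^k(\mathrm{Id}))\to0$, where $\mathrm{Id}$ is uniform on $\{\pm1\}$.

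**Lemma 6 (Transform identities).** *We have $\widehat{P\star P'}=\widehat P\,\widehat{P'}$, and hence $\widehat{\Pi_d(Q)}=e^{-d(1-\widehat Q)}$. Moreover,*
$$C(P)=\int(1-\widehat P)\,d\nu,\qquad 1-x=\int(1+\omega^2)\widehat P\,d\nu,\qquad 2\mathbb E(1-\theta^2)^2=\int(1+\omega^2)^2\widehat P\,d\nu .$$
*The integrals of $1$, $1+\omega^2$ and $(1+\omega^2)^2$ against $\nu$ are $\log2$, $1$ and $2$.*

*Proof.* Multiplicativity follows from
$$\widehat P(\omega)=\mathbb E\,(1+\theta)^{(1+i\omega)/2}(1-\theta)^{(1-i\omega)/2}.$$
A sign with mean $\tanh u$ has entropy $f_0(u)\operatorname{sech}u$, where
$$f_0(u)=\cosh u\,\log(2\cosh u)-u\sinh u .$$
Let $f_1=\operatorname{sech}$ and $f_2=2\operatorname{sech}^3$. All three functions decay exponentially, and differentiation gives $f_k-f_k''=f_{k+1}$ for $k=0,1$. The standard Fourier representation of $\operatorname{sech}$ therefore yields
$$f_k(u)=\int(1+\omega^2)^ke^{i\omega u}\,\nu(d\omega),\qquad k=0,1,2.\tag{2}$$
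Setting $u=0$ gives the three constants. Multiplying by $\operatorname{sech}u$ and averaging over $\theta=\tanh u$ gives the identities. ∎

We also use the elementary inequality
$$\varphi(u)\ge1-e^{-\psi}-\psi u\qquad(u\ge0,\ \psi\in\mathbb R),\tag{3}$$
which is an equality when $u=e^{-\psi}$.

### 2.2 The Bethe functional

For the rest of this section, $r\ge3$ and $\lambda\in(\lambda_{\min},0)$. Let
$$c=\frac{2^{r-1}|\lambda|}{1-\lambda}\in(0,1),\qquad T=2^{1-r}(1+H)\in[0,1].$$
Then $1+\lambda H=(1-\lambda)(1-cT)$. For independent mean-zero $\theta_1,\dots,\theta_r$, not necessarily identically distributed, we have $\mathbb ET=2^{1-r}$. Consequently
$$\mathbb E\varphi(1+\lambda H)=\lambda+\log(1-\lambda)+(1-\lambda)\sum_{l\ge2}\frac{c^l\,\mathbb ET^l}{l(l-1)},\tag{4}$$
where
$$\mathbb ET^l=\sum_{j=0}^l\binom lj\prod_{i=1}^r\mathbb E\Big[\Big(\frac{1+\theta_i}2\Big)^j\Big(\frac{1-\theta_i}2\Big)^{l-j}\Big].\tag{5}$$
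Let $\mathbb E_{P,P'}$ denote expectation with $r-1$ samples from $P$ and one from $P'$. Applying $ru^{r-1}v\le(r-1)u^r+v^r$ to each term of (5) gives
$$r\,\mathbb E_{P,P'}T^l\le(r-1)\,\mathbb E_{P,P}T^l+\mathbb E_{P',P'}T^l.\tag{6}$$

We next state the result that we take from [CKPZ18]. For $\tau\in\{\pm1\}^r$, put
$$h(\tau)=2^{r-1}\mathbf 1\{\tau\text{ is constant}\}-1,\qquad w=1+\lambda h .$$
In the *tuple model*, $X$ is uniform and $G$ consists of $m\sim\mathrm{Pois}(dn/r)$ tuples $e\in[n]^r$. Given $X$, the tuples are drawn independently with probability proportional to $w(X_e)$.

For a channel $P$, take $N\sim\mathrm{Pois}(d)$ and independent copies $(W_i,B_i)$ of $(W,B)$. Define
$$Y=\frac12\sum_{\sigma=\pm1}\prod_{i=1}^N(W_i+\sigma\lambda B_i),\qquad \mathcal B(P)=\mathbb E\varphi(Y)-(r-1)\kappa\Phi_\lambda(P).$$
Let $F(\kappa)=\sup_P\mathcal B(P)$, the supremum being over all channels.

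**Theorem 7 ([CKPZ18, Theorem 2.2], specialized).** *In the tuple model,*
$$\lim_{n\to\infty}\frac1nI(X;G)=\frac dr\,2^{-r}\sum_\tau w(\tau)\log w(\tau)-F(\kappa).$$

The cited theorem is applied to the weight function $w/(1-\lambda)=1-c\mathbf 1\{\tau\text{ is constant}\}$, which takes values in $(0,1]$. It has three hypotheses. Hypothesis SYM follows from invariance under the global flip. Hypothesis BAL asks that $1-c(p^r+(1-p)^r)$ be concave and maximal at $p=\frac12$, which it is. Hypothesis POS is (6).

**Lemma 8 (Free energy and weak recovery).** *If $F(\kappa)>0$, weak recovery is possible in the HSBM. If $F(\kappa+\epsilon)=o(\epsilon)$ as $\epsilon\downarrow0$, it is impossible.*

Relations of this type appear in [CKPZ18, MSS25]. Appendix A proves this version, which applies at the critical point.

### 2.3 Reduction to symmetric channels

Write $\Psi_{\kappa,\lambda}=\kappa\Phi_\lambda-\mathcal I$.

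**Proposition 9 (Symmetrization).** *Let $P$ be any channel. Let $Q^\circ$ be the average of its hyperedge channel $Q$ and the reflection of $Q$, and put $P^+=\Pi_d(Q^\circ)$. Then $P^+\in\mathcal P_+$ and*
$$\mathcal B(P)\le\Psi_{\kappa,\lambda}(P^+).$$
*If $P\in\mathcal P_+$, then $P^+=\mathrm{BP}(P)$ and $\Psi_{\kappa,\lambda}(P)\le\mathcal B(P)$. In particular,*
$$F(\kappa)=\sup_{P\in\mathcal P_+}\Psi_{\kappa,\lambda}(P),\tag{7}$$
*and $\Psi_{\kappa,\lambda}$ does not decrease when $\mathrm{BP}$ is applied to a member of $\mathcal P_+$.*

*Proof.* Factor $\prod_iW_i$ out of $Y$ and apply (1). This gives
$$\mathbb E\varphi(Y)=d\,\mathbb E\varphi(W)+d\,C(Q)-C(\mathrm{BP}(P)).$$
Let $P'$ be another channel, and take $\theta_r\sim P'$. Since $1+\lambda H=W+\lambda B\theta_r$, the same calculation gives
$$\mathbb E_{P,P'}\varphi(1+\lambda H)=\mathbb E\varphi(W)+C(Q)+C(P')-C(Q\star P').$$
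By (4) and (6),
$$d\,\mathbb E_{P,P'}\varphi(1+\lambda H)\le(r-1)\kappa\Phi_\lambda(P)+\kappa\Phi_\lambda(P'),$$
with equality if $P'=P$. Combine these three displays and set $\psi=d(1-\widehat Q)$. By Lemma 6,
$$\begin{aligned}\mathcal B(P)&\le\kappa\Phi_\lambda(P')-C(\mathrm{BP}(P))+d\,[C(Q\star P')-C(P')]\\&=\kappa\Phi_\lambda(P')-\int\big(1-e^{-\psi}-\psi\widehat{P'}\big)\,d\nu ,\end{aligned}\tag{8}$$
again with equality if $P'=P$.

The transform of $Q^\circ$ is $\operatorname{Re}\widehat Q$. Hence $\widehat{P^+}=e^{-\operatorname{Re}\psi}$, and $P^+\in\mathcal P_+$. Choose $P'=P^+$ in (8). The integral is real, and the real part of its integrand is at least
$$1-e^{-\operatorname{Re}\psi}-(\operatorname{Re}\psi)e^{-\operatorname{Re}\psi}=\varphi(\widehat{P^+}).$$
This proves the first inequality.

If $P\in\mathcal P_+$, then $Q$ is symmetric and $\psi$ is real. Choose $P'=P$ in (8) and apply (3) to obtain the second inequality. ∎

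*Proof of Theorem 3.* By (7), $F(\kappa)$ is zero for $\kappa\le\kappa^*(\lambda)$ and positive otherwise. Lemma 8 gives the threshold.

Since $|\lambda H|<1$, we may expand
$$\Phi_\lambda(P)=\frac1{r(r-1)}\sum_{j\ge2}\frac{|\lambda|^{j-2}\,\mathbb EH^j}{j(j-1)},\qquad H=\sum_{\substack{\emptyset\ne I\subseteq[r]\\|I|\text{ even}}}\prod_{i\in I}\theta_i .\tag{9}$$
For symmetric $P$, each $\mathbb EH^j$ is a polynomial in $x_1,x_2,\dots$ with non-negative coefficients. Thus $\Phi_\lambda(P)$ is non-decreasing in $|\lambda|$, and $\kappa^*$ is non-decreasing in $\lambda$. ∎

## 3 Tightness of the KS threshold

Throughout this section $r\in\{5,6\}$. Until Section 3.3 we also assume $\lambda\in(\lambda_{\min},0)$.

### 3.1 A priori estimates

Let $U_\lambda(x)=\sum_{i=2}^ru_ix^i$ be the value of $\Phi_\lambda$ on the erasure channel. Conditioning on the number of non-zero samples gives
$$U_\lambda(x)=\frac1{r(r-1)}\sum_{j=2}^r\binom rjx^j(1-x)^{r-j}D_j,\tag{10}$$
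where
$$D_j=\frac{2^{1-j}\varphi\big(1+(2^{j-1}-1)\lambda\big)+(1-2^{1-j})\varphi(1-\lambda)}{\lambda^2}.$$
By (9), all $u_i$ are non-negative. Since $\varphi(1+y)\le y^2$,
$$U_\lambda(1)\le\frac{2^{r-1}-1}{r(r-1)}<2.\tag{11}$$

Let $G_s$ be the Gaussian channel, that is, the law of $\tanh(s\sigma+\sqrt sZ)$ for a uniform sign $\sigma$ and an independent standard normal $Z$. Its transform is $e^{-s(1+\omega^2)/2}$, so $G_s\in\mathcal P_+$. Define
$$J_k(s)=\int(1+\omega^2)^ke^{-s(1+\omega^2)/2}\,\nu(d\omega).$$

**Lemma 10 (Scalar bounds).** *For $P\in\mathcal P_+$ and $s\ge0$,*
$$\Phi_\lambda(P)\le U_\lambda(x),\qquad \mathcal I(P)\ge\log2-J_0(s)-\frac s2(1-x).\tag{12}$$
*The second inequality is an equality for $P=G_s$. Furthermore,*
$$\Psi_{1,\lambda}(P)\le\sum_{i\ge3}u_ix^i-(1-\lambda^2)\Big(\frac{x^3}{12}+\frac{x^4}{24}\Big).\tag{13}$$

*Proof.* We have $x_j\le x$, with equality for the erasure channel. Therefore the part of (9) that has degree $i$ in the moments $x_j$ is at most $u_ix^i$. This proves the first bound in (12). For the second, integrate (3) with $\psi=s(1+\omega^2)/2$ and $u=\widehat P$.

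Because $u_2>\frac14$, these bounds are insufficient near $x=0$, and we treat the quadratic part exactly. It comes from products of copies of a single monomial $\theta_i\theta_{i'}$, and equals
$$\frac12\sum_{j\ge1}\frac{\lambda^{2j-2}x_j^2}{2j(2j-1)}\le(1-\lambda^2)\frac{x^2}4+\frac{\lambda^2}2V,\qquad V:=\sum_{j\ge1}\frac{x_j^2}{2j(2j-1)}.$$
By (1) and Lemma 6,
$$V=\mathbb E\varphi(1+\theta_1\theta_2)=\int(1-\widehat P)^2\,d\nu .$$
Since $\varphi(u)\ge(1-u)^2/2$ on $[0,1]$, we get $\mathcal I(P)\ge V/2$.

Next, Jensen's inequality for the probability measure $(1+\omega^2)\nu$ gives $J_1(s)\ge e^{-s}$. As $J_0'=-J_1/2$, it follows that $\log2-J_0(s)\ge(1-e^{-s})/2$. Take $s=-\log(1-x)$ in (12), letting $s\to\infty$ if $x=1$. Then
$$\mathcal I(P)\ge\frac12\varphi(1-x)\ge\frac{x^2}4+\frac{x^3}{12}+\frac{x^4}{24}.$$
Averaging the two lower bounds on $\mathcal I$ with weights $\lambda^2$ and $1-\lambda^2$ proves (13). ∎

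The Gaussian integrals are evaluated through the rapidly convergent sums
$$\Sigma_k(s)=\frac14\sum_{j\in\mathbb Z}\frac{(1+j^2/4)^{k-1}\,e^{-s(4+j^2)/8}}{\cosh(\pi j/4)} .$$

**Lemma 11 (Quadrature).** *For $0\le s\le4$, we have $0\le\Sigma_0-J_0\le10^{-4}$, and $0\le\Sigma_k-J_k\le3\cdot10^{-5}$ for $k=1,2$.*

The proof is in Appendix B. In every sum used below, the terms with $|j|>12$ contribute less than $10^{-7}$ in total.

### 3.2 Locating the critical strength

**Proposition 12 (Tightness).** *If $(r,\lambda)$ is $(5,-0.0605)$ or $(6,-0.0142)$, then $\Phi_\lambda\le\mathcal I$ on $\mathcal P_+$.*

*Proof.* To five decimal places, the values $(D_2,\dots,D_r)$ are
$$\begin{aligned}r=5:&\quad(0.50031,\ 1.56766,\ 4.04806,\ 12.19544),\\ r=6:&\quad(0.50002,\ 1.51456,\ 3.60478,\ 8.05812,\ 18.36943).\end{aligned}$$
Expanding (10) shows that $U_\lambda$ is bounded, coefficient by coefficient, by
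$$\begin{aligned}\overline U_5(x)&=0.2502x^2+0.0334x^3+0.1949x^4+0.1315x^5,\\ \overline U_6(x)&=0.2501x^2+0.0097x^3+0.2734x^4+0.0360x^5+0.0434x^6.\end{aligned}$$

**Case $x\le\frac14$.** By (13), it suffices to show
$$\sum_{i\ge3}u_ix^{i-3}\le0.083+0.041x .$$
The left side is convex. It is at most $0.034$ at $x=0$, and at most $0.091$ at $x=\frac14$, where the right side exceeds $0.093$. The inequality follows.

**Case $x\ge\frac14$.** Put $\overline U=\max(\overline U_5,\overline U_6)$. By (12), it suffices to find, for each $x$, an $s$ such that
$$\overline U(x)+\frac s2(1-x)+J_0(s)<\log2.\tag{14}$$
For fixed $s$ the left side is convex in $x$, so on an interval only the endpoints need checking. Table 2 does this on ten intervals covering $[\frac14,1]$, using $J_0\le\Sigma_0$. Every entry of its last column is smaller than $\log2=0.6931\ldots$ ∎

| $[x_-,x_+]$ | $s$ | $\Sigma_0(s)\le$ | $\overline U(x_-)\le$ | $\overline U(x_+)\le$ | left side of (14) $\le$ |
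|---|---|---|---|---|---|
| $[0.25,0.38]$ | 0.4 | 0.5258 | 0.0171 | 0.0431 | 0.6929 |
| $[0.38,0.50]$ | 0.7 | 0.4317 | 0.0431 | 0.0831 | 0.6918 |
| $[0.50,0.62]$ | 1.0 | 0.3565 | 0.0831 | 0.1450 | 0.6915 |
| $[0.62,0.71]$ | 1.4 | 0.2779 | 0.1450 | 0.2114 | 0.6923 |
| $[0.71,0.77]$ | 1.8 | 0.2179 | 0.2114 | 0.2678 | 0.6927 |
| $[0.77,0.815]$ | 2.2 | 0.1715 | 0.2678 | 0.3177 | 0.6927 |
| $[0.815,0.845]$ | 2.5 | 0.1437 | 0.3177 | 0.3552 | 0.6927 |
| $[0.845,0.88]$ | 2.8 | 0.1206 | 0.3552 | 0.4035 | 0.6928 |
| $[0.88,0.93]$ | 3.4 | 0.0852 | 0.4035 | 0.4818 | 0.6927 |
| $[0.93,1]$ | 4.0 | 0.0605 | 0.4818 | 0.6126 | 0.6823 |

*Table 2: Verification of (14).*

**Proposition 13 (Non-tightness).** *If $(r,\lambda)$ is $(5,-0.064)$ or $(6,-0.0149)$, then $\Phi_\lambda(G_{2.8})>\mathcal I(G_{2.8})$.*

*Proof.* At $s=2.8$, with error at most $3\cdot10^{-6}$,
$$(\Sigma_0,\Sigma_1,\Sigma_2)=(0.120497,\ 0.140394,\ 0.171306).$$
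Lemma 11 gives $J_0\ge0.12039$, $0.14036\le J_1\le0.14040$ and $J_2\ge0.17127$. By Lemmas 6 and 10,
$$\mathcal I(G_{2.8})=\log2-J_0-1.4J_1<0.3763,$$
$$0.8596\le x\le0.85964,\qquad x_2=1-2J_1+\tfrac12J_2\ge0.80483 .$$

Let $\mu=0.9183$ and $\vartheta=0.9675$. Then $\mu\vartheta^2\le x$ and $\vartheta^2\le x_2/x$. Log-convexity of moments gives, for all $j\ge1$,
$$x_j\ge x(x_2/x)^{j-1}\ge\mu\vartheta^{2j}.$$
The binomial theorem now shows that
$$2\,\mathbb E\Big(\frac{1+\theta}2\Big)^l\ge b_l:=\mu\Big(\frac{1+\vartheta}2\Big)^l+\mu\Big(\frac{1-\vartheta}2\Big)^l+(1-\mu)2^{1-l}.$$
Keep only $j\in\{0,l\}$ in (5), and only $l\le20$ in (4). All discarded terms are non-negative, so
$$\Phi_\lambda(G_{2.8})\ge\frac1{r(r-1)\lambda^2}\Big[\lambda+\log(1-\lambda)+\frac{1-\lambda}{2^{r-1}}\sum_{l=2}^{20}\frac{c^lb_l^r}{l(l-1)}\Big].$$
For $r=5$ the sum exceeds $0.4943$, and the right side exceeds $0.377$. For $r=6$ the sum exceeds $0.08253$, and the right side exceeds $0.3764$. ∎

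### 3.3 Finishing the proof

*Proof of Theorem 1.* Define
$$\lambda_c=\inf\{\lambda\in(\lambda_{\min},0):\ \Phi_\lambda\le\mathcal I\text{ on }\mathcal P_+\}.$$
For each $P\in\mathcal P_+$, the function $\lambda\mapsto\Phi_\lambda(P)$ is continuous and non-increasing. Propositions 12 and 13 therefore prove part 3, and show that the set in this definition is $[\lambda_c,0)$.

If $\lambda_{\min}<\lambda<\lambda_c$, then $\kappa^*(\lambda)<1$, and Theorem 3 proves part 2. The endpoint $\lambda=\lambda_{\min}$ is covered by [GP24, Theorem 2], which gives weak recovery whenever $\kappa\Phi_\lambda(\mathrm{Id})>\log2$. There $\Phi_\lambda(\mathrm{Id})>0.72$ for both values of $r$.

At $\lambda=\lambda_c$ we have $\kappa^*\ge1$, so weak recovery is impossible for $\kappa<1$.

Now let $\lambda_c<\lambda<0$. The products $(\theta_i\theta_j)(\theta_j\theta_k)(\theta_k\theta_i)$ show that $\mathbb EH^3\ge r(r-1)(r-2)x^3$. Hence (9) gives
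$$\Phi_{\lambda_c}(P)-\Phi_\lambda(P)\ge\tfrac12(\lambda-\lambda_c)x^3 .$$
Also $\Phi_\lambda(P)\le2x^2$, by (11) and (12). Using (7) and $\Phi_{\lambda_c}\le\mathcal I$, we obtain for every $\kappa\le1$
$$F(\kappa+\epsilon)\le\sup_{x\ge0}\big[2\epsilon x^2-\tfrac12(\lambda-\lambda_c)x^3\big]=O(\epsilon^3).$$
By Lemma 8, weak recovery is impossible for all $\kappa\le1$, including $\kappa=1$.

For $\lambda\ge0$, impossibility follows from Proposition 5. Possibility for $\kappa>1$ is the result of [PZ21, SZ22]. ∎

*Proof of Corollary 2.* If $d>d_c$ and $\kappa\le1$, then $|\lambda|<|\lambda_c|$, and part 1 of Theorem 1 applies. If $d$ is slightly smaller than $d_c$, then $\lambda=-((r-1)d)^{-1/2}$ lies in $(\lambda_{\min},\lambda_c)$. At this point $\kappa=1$, and weak recovery is possible by part 2. The numerical bounds follow from part 3. ∎

## 4 Reconstruction on hypertrees

### 4.1 Assortative models

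*Proof of Proposition 5.* The case $\lambda\ge\frac15$ is [GP23, Theorem 2(iii)], so assume $0\le\lambda\le\frac15$. Let $P$ be symmetric, with hyperedge channel $Q$. Put $x'=x(\mathrm{BP}(P))$ and $\psi=d(1-\widehat Q)$. We bound $x'$ by a continuous function of $x$ that is strictly smaller than $x$ on $(0,1]$. Iterating such a bound proves non-reconstruction.

**The hyperedge step.** Let $S(x)=x+2x^3+x^5/5$. We claim that
$$d\,x(Q)\le S(x),\qquad 2\psi(0)\le1.011\,S(x).\tag{15}$$
For $0\le m\le1$ let $g_m(y)=y^2/(1-m^2y^2)$. By symmetry,
$$\int g_m\,dQ=\lambda^2\,\mathbb E\frac{B^2}{W+m\lambda B}.$$
Both $B$ and the positive denominator are affine in each $\theta_i$. For symmetric $\theta$ and $|v_1|<v_0$,
$$\mathbb E\frac{(\beta_0+\beta_1\theta)^2}{v_0+v_1\theta}=\frac{\beta_0^2}{v_0}+\frac{(\beta_1v_0-\beta_0v_1)^2}{v_0^3}\,\mathbb Eg_{|v_1|/v_0}(\theta).$$
Since $g_m$ is convex in $y^2$, replacing the inputs one at a time by the erasure channel with the same $x$ can only increase $\int g_m\,dQ$. The same is then true for the function
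$$1-\sqrt{1-y^2}=\frac2\pi\int_0^1\sqrt{1-m^2}\,g_m(y)\,dm .$$
So it suffices to prove (15) for erasure inputs.

For such inputs, $B\ne0$ implies $A=|B|\ge1$. In that case $W\ge1$ and $W^2-\lambda^2B^2\ge1-\lambda^2$. Consequently $x(Q)\le\lambda^2\mathbb EB^2$, and
$$2\big(1-\widehat Q(0)\big)=\mathbb E\frac{2\lambda^2B^2}{W+\sqrt{W^2-\lambda^2B^2}}\le1.011\,\lambda^2\,\mathbb EB^2.$$
Finally, $\mathbb EB^2=\sum_{i\text{ odd}}\binom{r-1}ix^i\le(r-1)S(x)$. As $\kappa\le1$, this proves (15).

**Case $0<x\le0.3$.** By Lemma 6 and Jensen's inequality,
$$1-x'=\int(1+\omega^2)e^{-\psi}\,d\nu\ge e^{-d\,x(Q)}\ge e^{-S(x)}.$$
The last quantity exceeds $1-x$, because $-\log(1-x)-S(x)>\frac12x^2-\frac53x^3\ge0$.

**Case $x\ge0.3$.** The inequality $\cosh u-\cos\omega u\le(1+\omega^2)(\cosh u-1)$ implies $\psi(\omega)\le(1+\omega^2)\psi(0)$. Put $s=1.011\,S(x)$. By (15), (2) and $\operatorname{sech}u\ge e^{-u^2/2}$,
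$$1-x'\ge J_1(s)=e^{-s/2}\,\mathbb E\operatorname{sech}(\sqrt sZ)\ge\frac{e^{-s/2}}{\sqrt{1+s}} .$$
We must show that this exceeds $1-x$, which is clear at $x=1$. The tangent to $\log(1+s)$ at $s=0.8$ gives $s+\log(1+s)\le1.58\,S(x)+0.144$. It therefore suffices to prove
$$\Gamma(x):=-2\log(1-x)-1.58\,S(x)-0.144>0\qquad(0.3\le x<1).$$

We have $\Gamma''(x)<0$ exactly when $3.16\,x(3+x^2)(1-x)^2>1$. The left side is log-concave. It exceeds $1$ at $0.3$ and at $0.6$, and it is below $1$ at $0.7$. Hence, for some $z\in(0.6,0.7)$, the function $\Gamma$ is concave on $[0.3,z]$ and convex on $[z,1)$.

Since $\Gamma(0.7)>0.02$ and $0<\Gamma'(0.7)<0.07$, the tangent at $0.7$ shows that $\Gamma>0$ on $[z,1)$. Since $\Gamma(0.3)>0.009$, concavity gives positivity on $[0.3,z]$ as well. ∎

### 4.2 Separation from the HSBM

*Proof of Theorem 4.* We show that $\Psi$ has a barrier that BP cannot cross.

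Let $\lambda\in(\lambda_{\min},0)$, so that $|\lambda|\le\frac1{15}$. Expanding $\varphi$ in the definition of $D_j$ gives $D_2\ge\frac12$ and
$$D_3\le\frac32+\sum_{j\ge3}\frac{3^j|\lambda|^{j-2}}{24}\le\frac32+\frac3{32}.$$
Thus $u_3=\frac{r-2}6(D_3-3D_2)\le\frac1{16}$. By (11) and (13), for $P\in\mathcal P_+$ with $x\le x_*:=\frac1{200}$,
$$\Psi_{1,\lambda}(P)\le-0.02x^3+2x^4\le-\frac{x^3}{100}.\tag{16}$$
Put $\eta=(x_*/3)^3/100$.

Near $(1,\lambda_c)$, the map $(\kappa,\lambda)\mapsto\kappa\Phi_\lambda(P)$ is continuous uniformly in $P$. Choose $\delta>0$ so that its oscillation on the square
$$|\kappa-1|\le\delta,\qquad|\lambda-\lambda_c|\le\delta$$
is less than $\eta/2$. Decrease $\delta$ so that also $\lambda\in(\lambda_{\min},0)$ and $\kappa/(1-\lambda)\ge\frac12$ on this square.

By the definition of $\lambda_c$, some $P_0\in\mathcal P_+$ has $\Psi_{1,\lambda_c-\delta}(P_0)>0$. By (16), $x(P_0)>x_*$. Fix $(\kappa,\lambda)$ in the square and let $P_k=\mathrm{BP}^k(P_0)$. Proposition 9 gives
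$$\Psi_{\kappa,\lambda}(P_k)\ge\Psi_{\kappa,\lambda}(P_0)>-\eta/2.$$
By (16) and the choice of $\delta$, no $x(P_k)$ lies in $[x_*/3,x_*]$.

The sequence cannot jump over this interval. Indeed, for symmetric $P$ the bound $W\le1-\lambda$ gives
$$s:=d\,x(Q)\ge\frac{\kappa x}{1-\lambda}\ge\frac x2 .$$
Given the root label $\sigma$, the sum of the $\mathrm{Pois}(d)$ outputs of $Q$ has mean $\sigma s$ and variance $s$. By Cauchy–Schwarz,
$$x(\mathrm{BP}(P))\ge\frac s{1+s}\ge\frac x3 .$$
Hence $x(P_k)>x_*$ for all $k$. Data processing gives $x(\mathrm{BP}^k(\mathrm{Id}))\ge x(P_k)$, so reconstruction is possible throughout the square. When $\lambda>\lambda_c$ and $\kappa\le1$, weak recovery is impossible by Theorem 1. ∎

## References

- [ACKZ15] M. C. Angelini, F. Caltagirone, F. Krzakala, L. Zdeborová. Spectral detection on sparse hypergraphs. Allerton, 2015.
- [CKPZ18] A. Coja-Oghlan, F. Krzakala, W. Perkins, L. Zdeborová. Information-theoretic thresholds from the cavity method. *Advances in Mathematics* 333, 2018.
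- [GP23] Y. Gu, Y. Polyanskiy. Weak recovery threshold for the hypergraph stochastic block model. COLT, 2023. arXiv:2303.14689.
- [GP24] Y. Gu, A. Pandey. Community detection in the hypergraph stochastic block model and reconstruction on hypertrees. COLT, 2024. arXiv:2402.06856.
- [Gu26] Y. Gu. Exact reconstruction thresholds on hypertrees over a symmetric binary alphabet. arXiv:2606.21699, 2026.
- [KYMP14] S. Kumar, A. J. Young, N. Macris, H. D. Pfister. Threshold saturation for spatially coupled LDPC and LDGM codes on BMS channels. *IEEE Transactions on Information Theory* 60, 2014.
- [MSS25] E. Mossel, A. Sly, Y. Sohn. Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. STOC, 2025. arXiv:2406.15957.
- [PZ21] S. Pal, Y. Zhu. Community detection in the sparse hypergraph stochastic block model. *Random Structures & Algorithms* 59, 2021.
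- [RP19] H. Roozbehani, Y. Polyanskiy. Low density majority codes and the problem of graceful degradation. arXiv:1911.12263, 2019.
- [RSZ19] F. Ricci-Tersenghi, G. Semerjian, L. Zdeborová. Typology of phase transitions in Bayesian inference problems. *Physical Review E* 99, 2019.
- [SZ22] L. Stephan, Y. Zhu. Sparse random hypergraphs: Non-backtracking spectra and community detection. FOCS, 2022. arXiv:2203.07346.

## A Free energy and weak recovery

*Proof of Lemma 8.* Call $\sigma\in\{\pm1\}^n$ *balanced* if $|\sum_v\sigma_v|\le n^{2/3}$. A uniform labeling is a.a.s. balanced. Let $\mathbb E_e$ denote the average over $e\in[n]^r$, and put
$$w_\sigma(e)=\frac{w(\sigma_e)}{\mathbb E_{e'}w(\sigma_{e'})}.$$
These weights are bounded above and away from zero. For balanced $\sigma$ the denominator is $1+O(n^{-2/3})$.

**Passing to the tuple model.** Fix a balanced $X$. The $r$-sets occur in the tuple model with independent Poisson multiplicities, whose means are the HSBM probabilities times $1+O(n^{-2/3})$. Delete the tuples that repeat a vertex. The result is within $o(1)$ of the HSBM in total variation: changing the means costs $O(n^{-1/3})$ in squared Hellinger distance, and the Poisson approximation costs $O(n^{2-r})$.

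Given $X$, the deleted tuples are independent of the others, and there are none with probability bounded below. So a.a.s. weak recovery is possible in one model exactly when it is possible in the other. We work in the tuple model from now on.

**The likelihood ratio.** Let
$$L=2^{-n}\sum_\sigma\prod_{i=1}^mw_\sigma(e_i),\qquad K_n(m)=\mathbb E[\log L\mid m].$$
For fixed $m$,
$$I(X;e_1,\dots,e_m)=m\,\mathbb E\log w_X(e_1)-K_n(m).$$
The left side is concave in $m$, because the tuples are conditionally i.i.d. Hence $K_n$ is convex. Adding or changing one tuple changes $\log L$ by $O(1)$. Theorem 7 therefore gives
$$K_n(m)/n\to F(\kappa)\qquad\text{whenever }m/n\to d/r.\tag{17}$$

The function $h$ is the sum of all non-constant multilinear monomials of even degree. For balanced $\sigma,\tau$ with overlap $R=\sigma\cdot\tau/n$, it follows that
$$\mathbb E_e\,h(\sigma_e)h(\tau_e)=\xi(R)+o(1),\qquad \mathbb E_e\,w_\sigma(e)w_\tau(e)=1+\lambda^2\xi(R)+o(1),\tag{18}$$
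where $\xi(R)=\sum_{j\ge1}\binom r{2j}R^{2j}\ge R^2$.

Write $\langle\cdot\rangle$ for the average over independent posterior samples. Each such sample is marginally uniform, hence a.a.s. balanced.

**Possibility.** Suppose $F=F(\kappa)>0$. Given $X$ and $m=O(n)$, the bounded differences inequality places $\log L$ within $o(n)$ of its conditional mean a.a.s. For two balanced labelings, the laws of a tuple are within $O(n^{-1/3})$ in total variation after a permutation of the vertices. Their conditional means thus differ by $o(n)$. By (17), a.a.s. $L\ge e^{2Fn/3}$.

Let $L_\epsilon$ be the contribution to $L$ of the balanced $\sigma$ with $|\sigma\cdot X|\le\epsilon n$. For balanced $X$, $m\le2dn/r$ and small enough $\epsilon$, (18) gives
$$\mathbb E[L_\epsilon\mid X,m]\le\big(1+\lambda^2\xi(\epsilon)+o(1)\big)^m\le e^{Fn/3}.$$
By Markov's inequality, $L_\epsilon/L\to0$ in probability. A posterior sample therefore achieves weak recovery.

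**Impossibility.** Suppose $F(\kappa+\epsilon)=o(\epsilon)$. By convexity, (17) and $F\ge0$, uniformly for $m\le(1+\epsilon)dn/r$,
$$K_n(m+1)-K_n(m)\le\frac{r\,F((1+2\epsilon)\kappa)}{\epsilon d}+o(1).$$
The first term tends to zero with $\epsilon$.

The predictive density of the next tuple is $\langle w_\sigma(e)\rangle$. On a bounded interval, $\varphi(u)$ is at least a constant times $(u-1)^2$. Hence, by (18), for a constant $\gamma>0$,
$$K_n(m+1)-K_n(m)=\mathbb E\big[\mathbb E_e\,\varphi(\langle w_\sigma(e)\rangle)\mid m\big]\ge\gamma\,\mathbb E[\langle R^2\rangle\mid m]-o(1),$$
where $R$ is the overlap of two posterior samples. Letting $n\to\infty$ and then $\epsilon\downarrow0$ shows that $\mathbb E\langle R^2\rangle\to0$.

Let $M=\langle\sigma\sigma^{\mathsf T}\rangle$, so that $\|M\|_{\mathrm F}^2=n^2\langle R^2\rangle$. Every estimator $\widehat X$ then satisfies
$$\mathbb E\Big(\frac{\widehat X\cdot X}n\Big)^2=\frac{\mathbb E\,\widehat X^{\mathsf T}M\widehat X}{n^2}\le\frac{\mathbb E\|M\|_{\mathrm F}}n\longrightarrow0.\qquad∎$$

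## B Gaussian integrals

*Proof of Lemma 11.* The sum $\Sigma_k$ is the Riemann sum for $J_k$ with step $\frac12$. By (2), the Fourier transform of the integrand at $t$ is $e^{-s/2}\mathbb Ef_k(t+\sqrt sZ)$. Poisson summation gives
$$\Sigma_k(s)-J_k(s)=2\sum_{j\ge1}e^{-s/2}\,\mathbb Ef_k(4\pi j+\sqrt sZ)\ge0 .$$
We have $f_0(u)\le(1+|u|)e^{-u}$ and $f_1(u),f_2(u)\le4e^{-u}$. For $t\ge4\pi$ and $s\le4$, a Gaussian change of measure gives
$$e^{-s/2}\,\mathbb Ef_0(t+\sqrt sZ)\le e^{-t}\,\mathbb E\big(1+|t-s+\sqrt sZ|\big)\le(1+t)e^{-t}.$$
For $k=1,2$ the corresponding bound is $4e^{-t}$. Summing over $t=4\pi j$ and using $e^{-4\pi}<3.5\cdot10^{-6}$ proves the lemma. ∎

## C Discussions

**The critical point.** For $r=5,6$ and $\lambda\ge\lambda_c$, Theorem 1 and the algorithms for $\kappa>1$ leave one point undecided, namely $(\lambda,\kappa)=(\lambda_c,1)$.

**The numerical value of $\lambda_c$.** Our characterization of $\lambda_c$ is exact, but we have only bracketed its value. Proposition 12 compares the two functionals with different extremal channels, which causes some loss. Using a non-Gaussian $\psi$ in (3), and keeping higher moments in (9), is a natural way to narrow the intervals.

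**Larger hyperedges.** For $r\ge7$ the KS threshold is never tight when $\lambda<0$, and [GP24] suggests that a single transition occurs at positive $\lambda$. Our argument does not cover that range, because for $\lambda>0$ the coefficients in (4) alternate in sign and (6) no longer yields the required convexity.
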